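# First Passage Attention Saves Two Layers at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** First Passage Attention (FPA) penalises a key by how far a scalar field later falls below the key's level. Its known advantage over softmax attention and the Forgetting Transformer (FoX) concerns the weights of a single head. We prove a separation between the functions that whole decoders compute, at every depth. For each $L$ we give a task on $n$ tokens that $L$ layers solve with one two-dimensional head each and $O(\log n)$ bits of precision, when the first head is an FPA head. Softmax decoders with $L+1$ layers and FoX decoders with $L$ layers need width $\tilde\Omega(n^{1/(L(L+1))})$, whatever their feed-forward maps, positional encodings and gates. Conversely, three softmax layers simulate any FPA layer with an overhead polynomial in the precision. At polylogarithmic width, one FPA layer therefore costs exactly three softmax layers. We also separate one FPA head from a layer of Selective Attention with unbounded dimension and precision and a polynomial readout.

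## 1 Introduction

Softmax attention scores a key against a query without consulting the tokens between them. Several mechanisms add such a dependence. FoX sums log forget gates along the path (Lin et al., 2025). Selective Attention and Dynamic Context Pruning (DCP) accumulate a score for each pair of a key and a later token (Leviathan et al., 2025; Anagnostidis et al., 2023). FPA takes the minimum of a field along the path (Liu, 2026).

The main theorem of Liu (2026) considers a ladder of $r$ keys, some of which are removed by later dips. One FPA head of constant dimension attends to the surviving keys. A head with positional biases or token-level gates needs dimension $r-2$ to rank them first. That paper names the limits of the result. It constrains the weights of one head rather than the output of a layer, it does not separate deeper models, and it excludes Selective Attention and DCP. In its experiments, softmax models with a few layers learn the ladder.

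We address all three limits. Our starting point is that one FPA head performs three dependent steps. Its walk assembles numbers from their digits, its minimum selects one of them, and its levels use the selected number as an address. We place these steps at the start of a chain of table lookups of the kind introduced by Chen, Peng and Wu (2024), and we show that a softmax decoder never recovers the two layers that it loses there.

We prove that $L$ FPA layers of logarithmic width compute a function for which $L+1$ softmax layers, or $L$ layers with arbitrary contextual gates, need polynomial width. Both layer counts are exact for this function. We then simulate every FPA layer by three softmax layers, which is optimal for one layer. Finally, on a nested ladder, we show that a layer with pairwise path biases and a readout of bounded degree needs a number of heads nearly linear in the number of keys.

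## 2 Decoders and Their Heads

In this section we fix the model in which both the lower and the upper bounds hold.

**Definition.** A decoder reads tokens $x_1,\dots,x_n$. Position $t$ starts in the state $\xi_t^0=(t,x_t)$. Each of the $H$ heads of layer $l$ computes $q_t,k_t,v_t\in\mathbb R^d$ as arbitrary functions of $\xi_t^{l-1}$. It outputs $\sum_{s\le t}w_{ts}v_s$, with softmax weights $w_{ts}\propto e^{\ell_{ts}}$. The state $\xi_t^l$ consists of $\xi_t^{l-1}$ and the $H$ outputs. The answer is an arbitrary function of the last state of position $n$. Residual streams, normalisation and feed-forward networks of any size are thus included.

**Heads.** A *softmax head* has the logits $\ell_{ts}=\langle q_t,k_s\rangle$. A *gated head* adds $\sum_{s<u\le t}\lambda_u$, where $\lambda_u$ is any function of the state of position $u$. FoX is the case $\lambda_u\le0$. An *FPA head* computes scalars $\delta_t,g_t,h_t$ from the state. It forms the walk $W_t=\sum_{u\le t}\delta_u$, the field $\phi_t=W_t+g_t$ and the level $\psi_t=W_t+h_t$, and adds

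$$b_{ts}=\beta\min\Bigl(0,\ \min_{s<u\le t}\phi_u-\psi_s\Bigr),\qquad b_{tt}=0,$$

with $\beta>0$. Key $s$ is *alive* if $b_{ts}=0$. The case $g=h=0$ is the *stack form*. Gated heads and FPA heads both include softmax heads.

**Definition 2.1 (Precision and width).** A decoder has precision $p$ if $nd\le2^p$ and all coordinates of $q,k,v$, all scores $\langle q_t,k_s\rangle$ and all of $\lambda,\delta,g,h,\beta$ have magnitude at most $2^p$. In a *run*, each coordinate of each head output may be replaced by any number within $2^{-p}$ of it. The decoder *computes* a function if every run gives the right answer. Its *width* is $Hdp$.

The definition asks that the answer survive rounding errors, without prescribing a number format. It makes rigorous the usual convention that a partial softmax sum fits in $O(dp)$ bits (Lemma A.1).

## 3 Theory

We give a separation at every depth, a simulation that matches it at depth one, and a separation from pairwise biases. Appendix A contains the proofs.

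### 3.1 Lookups started by a dip

Write $[k]=\{0,\dots,k-1\}$. Fix $L\ge1$ and a power of two $r$, and set

$$m=r^L,\qquad N=rm,\qquad \nu=\log_2N.$$

We take $r$ large enough that $r\ge2\nu+2$. A sequence of the *lookup family* $\mathcal T_{L,r}$ has three segments.

1. The *tables* $A_L,\dots,A_1$ come first, in this order, with one token per entry. Here $A_i:[N^i]\to[m]$ for $i<L$, and $A_L:[N^L]\to\{0,1\}$.
2. The *selector* holds numbers $y_1,\dots,y_m\in[N]$. Its group $j$ consists of the $\nu$ binary digits of $y_j$, one flag bit, and the same digits again. Exactly one flag equals 1.
3. The last token holds $c=(c_1,\dots,c_{L-1})\in[r]^{L-1}$.

The first address $a_1$ is the flagged number. The later addresses are

$$a_{i+1}=Na_i+rA_i(a_i)+c_i\in[N^{i+1}],$$

and the answer is the bit $A_L(a_L)$. The length satisfies $N^L\le n\le3N^L$. For $L=1$ the input is a bit string followed by a fixed query token.

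**Theorem 3.1 (Every depth).** *Let a decoder compute the answer on $\mathcal T_{L,r}$ with at most $L+1$ layers of softmax heads, or with at most $L$ layers of gated heads. Then*

$$Hdp=\Omega\!\left(\frac{n^{1/(L(L+1))}}{L^3\log n}\right),$$

*with an absolute constant. For $L=1$, one layer of gated heads needs $Hdp=\Omega(n)$. The bounds still hold when $\langle q_t,k_s\rangle$ is replaced by any function of the two states with magnitude at most $2^p$.*

The last clause covers positional biases and keys of any dimension. Beyond the first layer, keys and gates may depend on the context in any way that the earlier layers can compute.

**Proposition 3.2 (One head per layer).** *Each of the following decoders computes the answer on $\mathcal T_{L,r}$ with $H=1$, $d=2$ and $p=O(\log n)$.*

*(a) One FPA layer followed by $L-1$ softmax layers.*

*(b) One FoX layer followed by $L$ softmax layers.*

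*(c) A decoder with $L+2$ softmax layers.*

For fixed $L$ and width $n^{o(1)}$, the least depth for this family is therefore exactly $L+2$ with softmax heads and exactly $L+1$ with FoX heads. A single FPA head brings it down to $L$.

The proof of Theorem 3.1 adapts the indistinguishable decompositions of Chen, Peng and Wu (2024). In their communication model each player holds an interval of tokens, and a player holding the selector could announce $a_1$ at once. We split the selector into its digits and its flags, which a first softmax layer must summarise separately. The last position then starts one layer late, and the induction carries this delay through all the tables.

### 3.2 Three layers always suffice

**Theorem 3.3 (Simulation).** *For every decoder with $L$ layers of $H$ FPA heads, dimension $d$ and precision $p$, there is a softmax decoder with $3L$ layers, $O(Hp^6)$ heads per layer, dimension $O(d)$ and precision $O(p)$ that simulates it. That is, every run of the softmax decoder determines, position by position, the states of a run of the FPA decoder.*

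The simulation uses dot-product heads under the causal mask and adds no tokens. Its main obstacle is that a key cannot see the dips that follow it. We copy each key to the positions $1,2,4,\dots$ steps later, so that every query finds a copy that has seen at least half of the path.

**Corollary 3.4 (The cost of one layer).** *Every FPA layer of polylogarithmic width is simulated by three softmax layers of polylogarithmic width. Some FPA layer of width $O(\log n)$ requires width $\Omega(\sqrt n/\log n)$ from two softmax layers and width $\Omega(n)$ from one.*

This is the case $L=1$ of the three preceding statements.

### 3.3 Biases that act on each key separately

Liu (2026) observes that Selective Attention and DCP realise the alive sets of FPA in the hard limit. That comparison supplies them with the field and the levels. A first layer has only the tokens, and there the walk gives FPA an advantage.

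The *nested ladder* $\mathcal N_r$ uses the tokens K, U and D of the original ladder, with increments $1$, $\tfrac12$ and $-\tfrac12$. A sequence consists of a start token, $r$ blocks and a query token, where the first and last tokens have increment zero. Block $i$ consists of K, U, then $r^2$ cells of four tokens, then D. Two bits determine cell $j$ of block $i$:

- Its outer two tokens are D, U if $P_{ij}=1$, and U, D otherwise.
- Its inner two tokens are D, U if $Q_{ij}=1$, and U, D otherwise.

The length is $n=4r^3+3r+2$. The task is to decide whether some K is alive at the query in the stack form.

**Theorem 3.5 (Pairwise biases).** *One FPA head of dimension one outputs at least $2/3$ on the positive instances of $\mathcal N_r$ and at most $1/3$ on the others. Now let a layer have $H$ heads whose logits at the final query are*

$$\sigma_h(s,x_s)+\sum_{s<u\le n}\chi_h(s,x_s,u,x_u),\qquad h=1,\dots,H,$$

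*where $\sigma_h$ is real and $\chi_h$ takes values in $\mathbb R\cup\{-\infty\}$. Let the values $v_h(s,x_s)$ have any dimension, and let the arithmetic be exact. If a polynomial of degree $\Delta$ in the head outputs is positive on the positive instances and negative on the others, then $H\Delta=\Omega(r/\log r)$.*

This class contains the first layers of softmax attention, FoX, DCP and Selective Attention, even with a separate mask for every head.

## 4 Related Work

**Path-dependent biases.** FPA, the ladder and the first lower bounds for alive sets are due to Liu (2026). Those bounds let the query depend arbitrarily on the prefix. Such a query could contain the answer to any task, so a statement about functions needs a different model. Our theorems strengthen the separation, but they use different families and do not imply the exact bound $r-2$ on the ladder.

**Deep decoders.** Chen, Peng and Wu (2024) prove that $L$ softmax layers need width greater than $n^{2^{-4L}}$ to compose $L$ tables. We take from them the tables of growing size, the parameters held by the last token, and the observation that later queries do not yet depend on the newest table. Ye et al. (2026) extend their method to hybrids with linear attention, and Ding (2026) uses a computed address and a lookup to compare sparse with full attention. Those two comparisons favour softmax attention. Ours gives a mechanism that softmax attention cannot match even with one more layer.

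**Single layers.** Communication bounds for one layer appear in Peng, Narayanan and Papadimitriou (2024) and Bhattamishra et al. (2024), and the linear bound in Theorem 3.1 is an index argument of this kind. Hsu (2026), Hsu and Xu (2026) and Rajaraman, Sundaram and Tesfaye (2026) bound the number of heads by clearing softmax denominators and counting degrees. A pairwise bias can give a single weight high degree, so we count rank instead and apply a theorem of Razborov and Sherstov (2010).

**Range minima and normalisers.** The simulation uses two classical ideas. Covering a range by two overlapping windows is the sparse table for range minima (Bender and Farach-Colton, 2000). Recovering a normaliser from averages at several temperatures is thermodynamic integration (Kirkwood, 1935).

## 5 Limitations and Conclusion

**Limitations.** For $L\ge2$ we have not determined the number of softmax layers needed to simulate every $L$-layer FPA decoder. It lies between $L+2$ and $3L$. Theorem 3.1 concerns worst-case inputs under Definition 2.1, and it does not cover pairwise biases. Theorem 3.5 covers them only in one layer with a polynomial readout. The simulation uses the unrestricted position-wise maps of the model, and none of the results addresses training.

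**Conclusion.** The advantage of FPA extends from the weights of one head to the functions of whole decoders. At every fixed depth, one FPA head can save two layers over softmax attention and one over FoX. For a single layer, the saving over softmax attention is the largest possible.

## Appendix A. Proofs

We use two elementary facts. Changing every logit by at most $\varepsilon$ changes the softmax weights by at most $2\varepsilon$ in $\ell_1$ norm. If one of $n$ logits exceeds all others by $\gamma$, the others have total weight at most $ne^{-\gamma}$.

### A.1 Summaries and covers

**Lemma A.1 (Summaries).** *Partition the positions into parts, which must be intervals for gated heads and may be arbitrary for softmax heads. There is an integer $B\le33Hdp$ and a choice of one run per input with the following property. The state $\xi_t^l$ is determined by $\xi_t^{l-1}$ and one $B$-bit summary from each part $I$ that meets $\{1,\dots,t\}$. For given $l$ and $I$, this summary depends only on $\xi_t^{l-1}$ and the states $\xi_s^{l-1}$ with $s\in I$ and $s\le t$.*

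*Proof.* Fix a head and a position $t$, and restrict all parts to positions at most $t$. Put $\lambda=0$ for a softmax head. For $s\in I$ let

$$\ell_s^I=\langle q_t,k_s\rangle+\sum_{u\in I,\ u>s}\lambda_u,$$

and define

$$z_I=\log\sum_{s\in I}e^{\ell_s^I},\qquad o_I=\sum_{s\in I}e^{\ell_s^I-z_I}v_s,\qquad \Lambda_I=\sum_{u\in I}\lambda_u.$$

The exact output is $\sum_I\pi_Io_I$, where $\pi_I\propto\exp(z_I+\sum_{J\text{ after }I}\Lambda_J)$. For a softmax head the inner sum vanishes, so the parts need no order.

The $d+2$ numbers of a part have magnitude at most $2^{2p+1}$. Round them to multiples of $\eta=2^{-3p-3}$, which takes at most $5p+6$ bits each. Evaluating the same formula on the rounded numbers changes each output coordinate by at most $2n\eta\,2^p+\eta\le2^{-p}$. Doing so at every head defines a run, with $B=H(d+2)(5p+6)$. ∎

The proof uses only the magnitude of the scores and not their form. In these runs the state of a position depends only on the tokens up to it.

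The *density* of a subset of a finite set is its share of the elements.

**Lemma A.2 (Covers).** *Let $0<\varepsilon<1$, and let a set $\mathcal F$ of functions $[M]\to[m]$ have density greater than $e^{-\varepsilon M/8}$. Then the graphs of at most $2m/\varepsilon$ members of $\mathcal F$ cover all but at most a fraction $\varepsilon$ of $[M]\times[m]$.*

*Proof.* Suppose that more than $\varepsilon Mm$ pairs are still uncovered. The number of them on the graph of a uniformly random function is a sum of independent indicators with mean greater than $\varepsilon M$. By the Chernoff bound, it is below $\varepsilon M/2$ with probability at most $e^{-\varepsilon M/8}$. Some member of $\mathcal F$ therefore covers at least $\varepsilon M/2$ new pairs. This step can be taken at most $2m/\varepsilon$ times. ∎

### A.2 Proof of Theorem 3.1

Let $\kappa=1$ for softmax heads and $\kappa=0$ for gated heads. After adding idle layers, the decoder has exactly $L+\kappa$ layers. Put $\kappa_n=\kappa$ and $\kappa_t=0$ for $t<n$.

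We use the runs of Lemma A.1. Each table is a part, and so is position $n$. For gated heads the selector is one part. For softmax heads it forms two parts, its digits and its flags. Assume for a contradiction that

$$r\ge448L^3B\nu.\tag{1}$$

To *fix* $K$ bits that depend on an element of a set means to pass to a largest subset on which they are constant. This multiplies the density by at least $2^{-K}$.

**The invariant.** At stage $i$, for $1\le i\le L$, we have a set $Z_0$ of selectors, sets $Z_1,\dots,Z_{i-1}$ of choices for $A_1,\dots,A_{i-1}$, and a set $R_i$ of prefixes $(A_L,\dots,A_i)$. A *suffix* is an element of $Z_{i-1}\times\dots\times Z_0\times[r]^{L-1}$. It specifies all tokens after $A_i$ and hence the address $a_i$. We maintain three properties.

- **(I)** $|Z_0|\le N$, every other $Z_{i'}$ has at most $4Lm$ elements, and $R_i$ has density at least $2^{-N^i/(32L)}$.
- **(II)** The addresses $a_i$ of the suffixes miss at most a fraction $i/(2L)$ of $[N^i]$.
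- **(III)** For every suffix and every position $t$ after $A_i$, the state $\xi_t^{i+\kappa_t}$ is the same for all prefixes in $R_i$.

A state contains its history, so (III) also holds for all earlier layers. By (1), $4Lm\le N$.

**Stage 1.** For gated heads, let $Z_0$ contain one selector for each value of $a_1$.

For softmax heads, consider the first-layer summaries from the digits to position $n$, for all $r^{L-1}$ values of $c$. They depend only on $(y_1,\dots,y_m)$. Fixing them leaves a set $Y\subseteq[N]^m$ of density at least $2^{-r^{L-1}B}$. If every coordinate took fewer than $(1-\frac1{2L})N$ values on $Y$, its density would be below $e^{-m/(2L)}$. This is impossible, since $m/(2L)\ge r^{L-1}B$ by (1). So some coordinate $j$ takes at least that many values. Put the flag in group $j$, and let $Z_0$ contain one selector with digits from $Y$ for each value that $y_j$ takes. In both cases (II) holds.

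The positions after $A_1$ have at most $2m(2\nu+1)+m$ possible initial states in total, because the tokens of the selector are bits. Fix the first-layer summaries from all tables to all these states. These bits depend only on the tables. Every state $\xi_t^1$ after $A_1$ now depends only on the suffix, which is (III) for gated heads.

For softmax heads, $\xi_n^1$ now depends only on $c$. Indeed, the summaries from the tables and the digits have been fixed, and the flags are the same throughout $Z_0$. Fix also the second-layer summaries from the tables to these at most $m$ states. All other second-layer summaries to position $n$ depend on first-layer states after $A_1$. Hence $\xi_n^2$ depends only on the suffix, which gives (III).

Let $R_1$ be the remaining set of prefixes. The number of bits fixed on the tables is at most

$$LBm(4\nu+4)\le 8LB\nu N/r\le N/(32L),$$

so (I) holds.

**From stage $i$ to stage $i+1$.** Let $i<L$, and let $\rho$ be the density of $R_i$. We restrict the shorter prefixes $(A_L,\dots,A_{i+1})$ in three steps.

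*Step 1: choosing $Z_i$.* Call a shorter prefix good if the tables $A_i$ that extend it to an element of $R_i$ have density at least $\rho/2$. The good prefixes have density at least $\rho/2$. Since $N\ge32L$, we have $\rho/2>e^{-N^i/(16L)}$.

Apply Lemma A.2 with $\varepsilon=1/(2L)$ to each good prefix. It gives a list of $4Lm$ extensions, with repetitions if needed, whose graphs miss at most a fraction $1/(2L)$ of $[N^i]\times[m]$. Fix this list, at a cost of at most $4L\nu\,mN^i$ bits, and let $Z_i$ be its set of members. Every remaining shorter prefix, extended by any member of $Z_i$, lies in $R_i$.

Suppose that an old suffix has the address $a$ and that $(a,v)$ is covered. Then new suffixes reach all the addresses $Na+rv+c_i$, because $a_i$ depends on neither $A_i$ nor $c_i$. The missing fraction thus grows by at most $1/(2L)$, which proves (II).

*Step 2: positions in $A_i$.* For every member of $Z_i$ and each of its $N^i$ positions, fix the summaries received from the earlier tables in layers $1,\dots,i+1$. This costs at most $4L^3B\,mN^i$ bits. By induction on the layer, the states in $A_i$ up to layer $i+1$ now depend only on the member of $Z_i$.

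*Step 3: positions after $A_i$.* By (III) and Step 1, the state $\xi_t^{i+\kappa_t}$ of such a position depends only on the old suffix. In particular, it does not depend on the member of $Z_i$. We count these states, using that each depends only on the tokens up to its position.

- A position in $A_{i'}$ with $i'<i$ has at most $|Z_{i'}|\cdots|Z_{i-1}|\le N^{i-i'}$ states, so each such table contributes at most $N^i$.
- A position in the selector has at most $|Z_0|\cdots|Z_{i-1}|\le N^i$ states.
- Position $n$ has at most $mN^i$ states.

The total is at most $(L+m(2\nu+1)+m)N^i\le5\nu\,mN^i$. For each of these states, fix the summaries that $A_L,\dots,A_{i+1}$ give it in the next layer. They depend only on the shorter prefix, and they cost at most $5LB\nu\,mN^i$ bits. Let $R_{i+1}$ be the remaining set.

We check (III). Step 2 handles the positions in $A_i$. For a later position $t<n$, the state $\xi_t^{i+1}$ is determined by the summaries fixed in Step 3 and by the layer-$i$ states from the start of $A_i$ up to $t$. These depend only on the new suffix. Likewise, $\xi_n^{i+1+\kappa}$ is determined by the fixed summaries, by $\xi_n^{i+\kappa}$, and by the layer-$(i+\kappa)$ states of the other positions from $A_i$ onwards. Since $i+\kappa\le i+1$, we have just shown that these too depend only on the new suffix.

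For (I), we use $\nu\ge L$ and (1) to bound the negative binary logarithm of the density of $R_{i+1}$ by

$$\frac{N^i}{32L}+1+(4L\nu+4L^3B+5LB\nu)\,mN^i\le\frac{14L^2B\nu}{r}N^{i+1}\le\frac{N^{i+1}}{32L}.$$

**The contradiction.** At stage $L$, property (III) says that for each suffix the decoder gives the same answer on all tables in $R_L$. Since it is correct, (II) implies that these tables agree on at least $N^L/2$ entries. So $R_L$ has density at most $2^{-N^L/2}$, contrary to (I).

Thus (1) fails, and $33Hdp\ge B>r/(448L^3\nu)$. The first bound follows from $n\le3r^{L(L+1)}$ and $\nu\le\log_2n$.

For $L=1$ and one gated layer, two tables that give position $n$ the same summary receive the same answer under every selector. They are therefore equal. So $B\ge N\ge n/3$. ∎

### A.3 Proof of Proposition 3.2

Take $\beta=C\log n$ for a large constant $C$, and take $p$ to be a sufficiently large multiple of $\log n$. All integers retrieved below have magnitude at most $n$. A lead of $\beta/2$ in the logits therefore lets the query recover them by rounding, in every run.

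*A lookup.* Suppose that position $n$ knows $a_i$. Give it the query $(a_i,1)$. Give entry $a$ of $A_i$ the key $\beta(2a,-a^2)$ and the value $A_i(a)$, and give all other positions the key $(0,-\beta)$. Entry $a$ has the logit $\beta a_i^2-\beta(a-a_i)^2$, so entry $a_i$ leads by at least $\beta$. One softmax layer thus yields $A_i(a_i)$, and with it $a_{i+1}$ or the answer.

*The walk.* A digit $x$ of weight $2^e$ gets the increment $2^ex$ before the flag of its group and $-2^ex$ after it. All other increments are zero. The walk is non-negative, vanishes outside the selector, and equals $y_j$ at the flag of group $j$.

(a) Let $g=0$ at the flag that equals 1 and $g=N$ elsewhere. Give entry $a$ of $A_1$ the offset $h=a$, the score $\beta a/2$ and the value $(a,A_1(a))$. Give all other positions the score $-\beta$. The minimum of the field between an entry of $A_1$ and position $n$ is $a_1$. So entry $a$ has the logit

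$$\tfrac\beta2a+\beta\min(0,a_1-a)=\tfrac\beta2a_1-\tfrac\beta2|a-a_1|,$$

and all other positions have logits at most $-\beta$. The layer yields $a_1$ and $A_1(a_1)$, and $L-1$ lookups finish the task.

(b) Use the log gates $\lambda_u=\delta_u/N-1<0$. Give the flag that equals 1, at position $s$, the score $n-s$ and the value 1. Give position $n$ the score 0 and all remaining positions the score $-\beta$, all with the value 0. The flag has the logit $-a_1/N$, so the output is within $ne^{-\beta}$ of $1/(1+e^{a_1/N})$. These numbers are at least $1/(6N)$ apart for distinct $a_1$. The layer therefore yields $a_1$, and $L$ lookups follow.

(c) A head with zero scores and the values $\delta_s$ outputs $W_t/t$, which determines the integer $W_t$. A second head, with the score $\beta$ at the flag that equals 1 and zero elsewhere, retrieves the value $a_1$ of the walk there. Then $L$ lookups follow. ∎

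### A.4 Proof of Theorem 3.3

We will split the keys among many heads. To recombine these heads we need their normalisers.

**Lemma A.3 (Normalisers).** *Let $n$, the dimension of a softmax head and the magnitudes of its query and key coordinates be at most $2^{p'}$, with $p'\ge1$. Then $O(p'^3)$ softmax heads in the same layer, with the same dimension and precision $O(p')$, determine $\log\sum_{s\le t}e^{\langle q_t,k_s\rangle}$ within $2^{-p'}$ at every position $t$.*

*Proof.* Put $\ell_s=\langle q_t,k_s\rangle$ and $F(\theta)=\log\sum_{s\le t}e^{\theta\ell_s}$. Let $\mathbb E_\theta$ denote the average with weights proportional to $e^{\theta\ell_s}$. A head with the query $\theta q_t$ and the values $k_s$ yields $F'(\theta)=\langle q_t,\mathbb E_\theta k_s\rangle$. We have $F(0)=\log t$ and $|F'|\le2^{3p'}$. It therefore suffices to integrate $F'$ over $[2^{-4p'-1},1]$ within $2^{-p'-1}$.

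Let $Y_s=\max_u\ell_u-\ell_s\ge0$ and fix $\theta>0$. Then

$$\mathbb E_\theta e^{\theta Y}=\frac{t}{\sum_se^{-\theta Y_s}}\le2^{p'}.$$

Put $\rho=\theta/(2p')$. For complex $|\zeta|\le\rho$, Jensen's inequality gives

$$|\mathbb E_\theta e^{-\zeta Y}-1|\le\mathbb E_\theta e^{\rho Y}-1\le\sqrt2-1.$$

So $\log\mathbb E_\theta e^{-\zeta Y}$ is analytic on this disc and has modulus at most 1. For real $\zeta$ it equals $F(\theta+\zeta)-F(\theta)-\zeta\max_u\ell_u$. For $J\ge2$, Cauchy's estimate now gives

$$|F^{(J+1)}|\le(J+1)!\,(3\rho/4)^{-J-1}\quad\text{on }[\theta,\theta+\rho/4].$$

On this interval, or on any subinterval, interpolate $F'$ at $J$ equally spaced nodes that include the endpoints. By the interpolation remainder formula, the integral has an error of at most

$$\frac{(\rho/4)^{J+1}}{J!}\max|F^{(J+1)}|\le(J+1)3^{-J-1}.$$

The endpoints have the ratio $1+1/(8p')$, so $O(p'^2)$ intervals cover the range of integration, and $J=O(p')$ suffices. The nodes do not depend on the input. The absolute values of the Lagrange basis polynomials sum to at most $2^J$ on their interval, so precision $O(p')$ also controls the errors of a run. ∎

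It suffices to simulate one FPA head in three layers, given the states before it. Heads are then simulated in parallel and layers in turn.

*Rounding.* Round $q,k,v,\delta,g,h$ towards zero to multiples of $\eta=2^{-5p-6}$. Each logit changes by at most $2d\,2^p\eta+\beta(n+1)\eta\le2^{2p+2}\eta$. Each output coordinate therefore changes by at most $2^{3p+4}\eta\le2^{-p-1}$. It remains to compute the output of the rounded head within $2^{-p-1}$, since the result is then a permitted output in a run of the FPA decoder. All keys, values, fields and levels are now multiples of $\eta$ of magnitude $2^{O(p)}$. Retrieving one of them within $\eta/3$ determines it exactly.

*Masks.* Let each key position hold an integer label $\alpha_s$ and let the query hold a target $\alpha$, both of magnitude $2^{O(p)}$. The penalty $-M(\alpha_s-\alpha)^2$ is a dot product in three further coordinates. It leaves the matching keys unchanged and lowers all others by at least $M$. With the label $\lfloor z_s/2^e\rfloor$, it selects the keys whose integer $z_s$ lies in a dyadic interval of length $2^e$ chosen by the query. Every finite interval of integers is a disjoint union of dyadic intervals, at most two of each length. In each use below, $M=2^{O(p)}$ is chosen much larger than the other terms of the logits.

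*Layer 1.* A head with zero scores and the values $\delta_s$ outputs $W_t/t$. Position $t$ thus obtains $\phi_t$ and $\psi_t$ exactly.

*Layer 2.* For each $i\ge0$ with $2^i<t$, position $t$ retrieves $(k_s,v_s,\psi_s)$ from $s=t-2^i$ with a mask on the position. It also computes

$$\mu_{ti}=\min_{t-2^i<u\le t}\phi_u.$$

For this it uses one masked head per dyadic piece of the window, with the scores $-M'\phi_u$ and the values $\phi_u$. Distinct values of the field differ by at least $\eta$, so some $M'=2^{O(p)}$ yields the minimum of each piece exactly. The layer has $O(p^2)$ heads.

*Layer 3.* Fix the query $t$. For a key $s<t$, let $i$ satisfy $2^i\le t-s<2^{i+1}$, and let $j=s+2^i$. This is a bijection from the keys $s<t$ to the pairs $(i,j)$ with

$$\max(2^i,\,t-2^i)<j\le t.\tag{2}$$

The windows $(s,j]$ and $(t-2^i,t]$ have the union $(s,t]$. Position $j$ knows $k_s$, $v_s$, $\psi_s$ and $\omega_{ji}=\min(\psi_s,\mu_{ji})$. The FPA logit is therefore

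$$\ell_{ts}=\langle q_t,k_s\rangle-\beta\psi_s+\begin{cases}\beta\omega_{ji}&\text{if }\omega_{ji}\le\mu_{ti},\\ \beta\mu_{ti}&\text{if }\omega_{ji}>\mu_{ti}.\end{cases}\tag{3}$$

In either case, (3) is a dot product of a vector known at $t$ and a vector known at $j$.

The integers $\omega_{ji}/\eta$ lie in a fixed interval of length $2^{O(p)}$, which $\mu_{ti}$ divides into the two cases. For each $i$ and each case, split the corresponding subinterval and the range (2) into dyadic intervals. Each pair of pieces defines a group of keys, and these groups partition the keys $s<t$.

One head with two masks selects a group and gives its members the logits (3) and the values $v_s$. We index the heads by $i$, the case, the two dyadic lengths and one of four copies. There are $O(p^3)$ such indices, and the key vectors of a head depend only on its index and the state of $j$. The query supplies the two targets and ignores the heads that it does not need. Positions $j\le2^i$ use zeros for their undefined data and are excluded by the mask on the position.

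Let $o_G$ and $z_G$ be the exact output and log-normaliser of the head for group $G$. Consider

$$\frac{e^{\ell_{tt}}v_t+\sum_Ge^{z_G}o_G}{e^{\ell_{tt}}+\sum_Ge^{z_G}}.\tag{4}$$

This is a softmax average over the true keys, each with its FPA logit, together with $O(np^3)$ masked terms. An empty group contributes only masked terms. Each masked term has a logit of at most $2^{O(p)}-M$, while $|\ell_{tt}|\le2^{O(p)}$. For a suitable $M=2^{O(p)}$, (4) is thus within $2^{-p-2}$ of the output of the rounded head.

Finally, apply Lemma A.3 to each of these heads, with $p'$ a sufficiently large multiple of $p$. Position $t$ then knows all $z_G$ and $o_G$ well enough to evaluate (4) within $2^{-p-2}$. In total we have used $O(p^6)$ heads of dimension $O(d)$ and precision $O(p)$. ∎

### A.5 Proof of Theorem 3.5

The K of block $i$ has level $i$, and each cell of that block starts and ends at $i+\tfrac12$. Cell $j$ reaches $i-\tfrac12$ if $P_{ij}=Q_{ij}=1$, and otherwise it stays at or above $i$. The block ends at $i$, and later blocks stay above $i$. So no K is alive exactly when

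$$f(P,Q)=\bigwedge_{i=1}^{r}\ \bigvee_{j=1}^{r^2}(P_{ij}\wedge Q_{ij})$$

holds, and every K that is not alive has the bias $-\beta/2$.

*The FPA head.* Use the stack form with $\beta=2\log(4nr)$. Give K the score 0 and the value 1, and give all other tokens the score $-\log(2n)$ and the value 0. The other tokens have total unnormalised weight at most $1/2$, and the query alone contributes $1/(2n)$. If some K is alive, the tokens K have total unnormalised weight at least 1, so the output is at least $2/3$. Otherwise their total is $1/(4n)$, so the output is at most $1/3$.

*The lower bound.* Razborov and Sherstov (2010) prove that $f$ has sign-rank $2^{\Omega(r)}$. That is, every real matrix with rows $P$ and columns $Q$ that is negative where $f$ holds and positive elsewhere has rank $2^{\Omega(r)}$.

For a head $h$, a position $s$ and a token $x$ that can occur there, define the matrix

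$$E_{h,s,x}(P,Q)=\mathbf 1[x_s=x]\;e^{\sigma_h(s,x)}\prod_{s<u\le n}e^{\chi_h(s,x,u,x_u)}.$$

Every token is constant, a function of $P$ alone, or a function of $Q$ alone. So $E_{h,s,x}$ has rank at most one. At most two tokens can occur at each position, so each head has at most $2n$ such matrices. Its softmax denominator $S_h$ and each coordinate of its numerator are linear combinations of them. Moreover $S_h>0$, because the logit of position $n$ is finite.

Multiply the polynomial readout by $\prod_hS_h^\Delta$, which preserves its sign. The result is a polynomial that is homogeneous of degree $\Delta$ in the matrices of each head, with all products taken entrywise. It has at most $(2n)^{H\Delta}$ monomials, and each is a matrix of rank at most one. Hence $(2n)^{H\Delta}\ge2^{\Omega(r)}$. Since $n=O(r^3)$, this gives $H\Delta=\Omega(r/\log r)$. ∎
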